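# INVERSE COEFFICIENT PROBLEMS FOR VARIATIONAL INEQUALITIES WITH BOUNDARY DATA: HÖLDER STABILITY FOR SUITABLE OBSTACLES AND LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the leading coefficient of an obstacle problem from boundary measurements. Without the obstacle this is Calderón's problem, which is exponentially ill-posed. We show that for every bounded class of uniformly elliptic $C^{1,\alpha}$ matrix coefficients, in any dimension $d\ge2$, one fixed obstacle of exponential shape makes the recovery Hölder stable, up to a change of variables fixing the boundary. Scalar coefficients are recovered without this ambiguity. Only the total flux is measured, and the inputs range over a bounded finite dimensional set. For smoother coefficients the same holds with a flat obstacle and one suitable load. If all inputs in a $C^{1,\alpha}$ ball are allowed, Hölder stability also holds for $C^{0,\alpha}$ coefficients and positive loads close to layered ones. Some restriction on the load is needed: in the disc we construct a smooth positive load for which no Hölder estimate is valid.

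**Mathematics Subject Classification.** 35R30, 35J86, 35R35.

**Keywords and phrases.** Calderón problem, Hölder stability, inverse problem, obstacle problem, variational inequality.

## 1. INTRODUCTION

This paper deals with the recovery of a distributed coefficient in a variational inequality whose state is observed only at the boundary. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with smooth boundary $\Gamma$ and outer normal $\nu$. For an input $\phi\ge0$ on $\Gamma$ put $K_\phi=\{v\in H^1(\Omega)\mid v\ge0,\ v|_\Gamma=\phi\}$, and let $y=y(\phi)\in K_\phi$ solve

$$\int_\Omega A\nabla y\cdot\nabla(v-y)\,dx+\int_\Omega g\,(v-y)\,dx\ge0\quad\text{for all }v\in K_\phi. \tag{1.1}$$

Here $A$ is a symmetric, uniformly positive definite matrix function, and the load $g>0$ pushes the state towards the obstacle. We call $(A,g)$ a *medium*. For each input one number is recorded, the total flux

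$$N(\phi)=\int_\Gamma A\nabla y(\phi)\cdot\nu\,dS .$$

If $\Psi$ is a diffeomorphism of $\bar\Omega$ with $\Psi|_\Gamma=\mathrm{id}$, then the medium

$$\Psi^*A=(\det D\Psi)\,D\Psi^{-1}(A\circ\Psi)D\Psi^{-T},\qquad \Psi^*g=(\det D\Psi)\,g\circ\Psi$$

produces the same function $N$. We ask how stably $N$ determines the medium up to this invariance.

Inequality (1.1) describes a loaded membrane above a rigid support, where $N$ is the force on the frame. It also describes the pressure in a lubricant film of thickness $u$ with cavitation, where $A=u^3I$ and $g=\partial u/\partial x_2$. Hintermüller [11] derived optimality conditions and an algorithm for identifying such coefficients from observations of $y$ throughout $\Omega$. There the constraint is a hindrance, and the coefficient has to be supplied in advance on the coincidence set. Non-uniqueness on that set is analysed in [13]. We show that, once the boundary values are varied, the same constraint can make the inverse problem much more stable than its unconstrained counterpart.

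That counterpart is Calderón's problem. Uniqueness is classical for sufficiently regular scalar coefficients [18, 24], and for smooth matrix coefficients with $d\ge3$ it has recently been announced in [19]. Stability for scalar coefficients is logarithmic [1], and Mandache [17] showed that no bound on finitely many derivatives yields a Hölder estimate. Better estimates are available in finite dimensional classes; see for instance [2]. Nonlinear terms are known to help with uniqueness, as in [4]. The work closest to ours is that of Cârstea, Lassas, Lu, Oksanen and Zhao [5]. They prove that for $A=I$ the full Dirichlet-to-Neumann map determines a strictly superharmonic obstacle. Their argument uses one-sided linearization and is qualitative.

Fix $0<\alpha<1$, and suppose that the total fluxes of two media differ by at most $\epsilon$ on a bounded set of inputs specified below. In the three situations that follow, we prove that

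$$|A_1-\Psi^*A_2|_{L^2}+|g_1-\Psi^*g_2|_{L^2}\le C\epsilon^\gamma,\qquad \gamma=\frac{\alpha}{2d(2+\alpha)}, \tag{1.2}$$

for some $\Psi$ as above. If $A_i=a_iI$, we also obtain

$$|a_1-a_2|_{L^2}+|g_1-g_2|_{L^2}\le C\epsilon^{\alpha\gamma}. \tag{1.3}$$

1. The coefficient lies in any bounded, uniformly elliptic subset of $C^{1,\alpha}$, the external force lies in a bounded subset of $C^{0,\alpha}$, and the obstacle is $-\tau e^{\beta x_1}$. Subtracting the obstacle gives a problem of the form (1.1).
2. The coefficient lies in any bounded, uniformly elliptic subset of $C^{d+4,\alpha}$, the obstacle is zero, and $g=\exp(\tau e^{\beta x_1})$.
3. The obstacle is zero, and the medium is close in $C^{0,\alpha}$ to a layered medium $(a_0(x_d)I,g_0(x_d))$ with $a_0,g_0>0$.

In the first two cases (Theorem 4.4) the inputs are polynomials of a fixed degree. This degree and the numbers $\beta,\tau$ depend only on $\Omega$, $\alpha$ and the a priori bounds, and not on $\epsilon$. No smallness is assumed. In the third case (Theorem 4.5) we use all nonnegative inputs in a ball of $C^{1,\alpha}(\Gamma)$.

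Positivity of the load does not suffice. Theorem 5.3 provides a smooth positive load in the disc for which every Hölder estimate fails. It fails for smooth scalar coefficients near $1$, and even if the whole normal derivative is measured. For the load $g=1$, the same coefficients satisfy (1.3).

Our argument uses the onset of contact. When the boundary values are lowered, the total flux is constant until the state touches the obstacle. The height at which this happens is a nonlinear function of the input, and its first variation evaluates solutions of the linear equation at the point of contact. If every point can be made the first point of contact, one obtains interior data in unknown coordinates. The main work is to arrange this for a whole class of coefficients by one choice of obstacle or load. Matching points through the values of solutions is the idea of the Poisson embedding of Lassas, Liimatainen and Salo [15]. The recovery of an operator from Hessians of its solutions is used there and by Bal and Uhlmann [3]. We have not optimized $\gamma$. Several constants come from compactness, and we do not characterize all loads that give Hölder stability.

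Section 2 converts the fluxes into interior data, and Section 3 derives (1.2) and (1.3) from two assumptions on the medium. In Section 4 these assumptions are verified in the three cases above. Section 5 contains the counterexample. Section 6 treats finitely many measurements.

We write $|\cdot|_S$ for the norm of a space $S$. For functions on $\Gamma$, $|\phi|$ denotes the $C^{1,\alpha}(\Gamma)$-norm, normalized so that $|1|=1$ and $|\phi|\ge|\phi|_{L^\infty}$. Matrices carry the product $A:Q=\operatorname{tr}(A^TQ)$ and its norm. The letters $C,c$ denote positive constants which may change from line to line. Functions on $\bar\Omega$ are extended to $\mathbb R^d$ when Taylor's formula is applied. Since $\Gamma$ is smooth, the sets $\Omega_r(x)=\Omega\cap B_r(x)$, $x\in\bar\Omega$, are star-shaped with respect to a ball of radius $r/8$ for all sufficiently small $r$, uniformly in $x$. Standard elliptic estimates are taken from [9, Chaps. 6 and 8].

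## 2. REFORMULATION OF THE DATA

In this section we pass from fluxes to values of solutions at interior points. For $M\ge1$ let $\mathcal M(M)$ be the set of media with

$$A\ge M^{-1}I,\qquad g\ge M^{-1},\qquad |A|_{C^{0,\alpha}}+|g|_{C^{0,\alpha}}\le M\quad\text{on }\bar\Omega .$$

Put $L=\operatorname{div}(A\nabla\,\cdot)$. In Sections 2 and 3 all constants depend only on $\Omega$, $\alpha$ and $M$.

Minimize $\int_\Omega(\frac12A\nabla v\cdot\nabla v+g\max\{v,0\})\,dx$ over all $v$ with trace $\phi\ge0$. By truncation the minimizer is nonnegative, so it equals $y(\phi)$. Its optimality condition gives the well-known relations

$$0\le Ly\le g\quad\text{in }\Omega,\qquad Ly=g\quad\text{in }\{y>0\}. \tag{2.1}$$

Conversely, any $y\in K_\phi$ satisfying (2.1) solves (1.1). We have $N(\phi)=\int_\Omega Ly\,dx$. By the maximum principle, $\phi\le\phi'+t$ with a constant $t\ge0$ implies $y(\phi)\le y(\phi')+t$.

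For $s\in\mathbb R$ let $S(s,\phi)$ solve $Lw=sg$, $w|_\Gamma=\phi$, and put $H\phi=S(0,\phi)$. Then

$$|S(s,\phi)|_{C^{1,\alpha}}\le C_0(|s|+|\phi|),\qquad |y(\phi)|_{C^{1,\alpha}}\le C_0(1+|\phi|). \tag{2.2}$$

The onset of contact is described by

$$m(\phi)=\min_{\bar\Omega}S(1,\phi).$$

Indeed, $m(\phi+t)=m(\phi)+t$ for constants $t$, and $y(\phi)=S(1,\phi)$ exactly when $m(\phi)\ge0$.

Let $V\subset C^{1,\alpha}(\Gamma)$ be a linear space containing the constants. Write $V_r=\{\phi\in V\mid|\phi|\le r\}$, let $V_r^+$ be the set of its nonnegative elements, and put $R=2M+C_0+4$. We consider two media in $\mathcal M(M)$, distinguished by subscripts, such that

$$|N_1(\phi)-N_2(\phi)|\le\epsilon\quad\text{for all }\phi\in V_R^+. \tag{2.3}$$

Until Theorem 3.3 we assume $0<\epsilon\le1$, and we put $\eta=\epsilon^{1/(2d)}$.

**Lemma 2.1.** *We have $|\int_\Omega(g_1-g_2)\,dx|\le\epsilon$, and $|m_1(\phi)-m_2(\phi)|\le C\eta^2$ for all $\phi\in V_{M+1}$.*

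*Proof.* By (2.2) the constant input $C_0$ satisfies $m_i(C_0)\ge0$. Hence $N_i(C_0)=\int_\Omega g_i\,dx$, which gives the first assertion.

For the second, we may assume $m_1(\phi)\le m_2(\phi)$. The input $\phi'=\phi-m_2(\phi)$ lies in $V_R^+$, and $N_2(\phi')=\int_\Omega g_2\,dx$. Therefore the multiplier $\lambda=g_1-L_1y_1(\phi')$ satisfies $0\le\lambda\le M$ and $\int_\Omega\lambda\,dx\le2\epsilon$. The function $w=y_1(\phi')-S_1(1,\phi')$ vanishes on $\Gamma$ and solves $-L_1w=\lambda$. Using $y_1(\phi')\ge0$ and [9, Th. 8.16], we find

$$m_2(\phi)-m_1(\phi)=-m_1(\phi')\le\max w\le C|\lambda|_{L^d}\le C\epsilon^{1/d}.\qquad\square$$

We now introduce two assumptions on a medium. The first says that each point can be made a nondegenerate first point of contact.

**(A)** For every $x\in\bar\Omega$ there is $\phi_x\in V_M$ such that $z_x=S(1,\phi_x)$ satisfies

$$z_x(x)=0,\qquad z_x(\xi)\ge M^{-1}|\xi-x|^2\quad\text{for all }\xi\in\bar\Omega .$$

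**(B)** For every $x\in\bar\Omega$, every vector $p$ with $|p|\le1$ and every symmetric matrix $Q$ with $|Q|\le1$ there are $\psi,\psi'\in V_M$ such that $\nabla H\psi(x)=p$ and, with $s=A(x):Q/g(x)$,

$$\big|S(s,\psi')(\xi)-\tfrac12Q(\xi-x)\cdot(\xi-x)\big|\le M|\xi-x|^{2+\alpha}\quad\text{for all }\xi\in\bar\Omega .$$

A medium in $\mathcal M(M)$ which satisfies (A) and (B) is called *$(M,V)$-admissible*.

**Theorem 2.2.** *Let two $(M,V)$-admissible media satisfy (2.3). Then there is a map $\Phi:\bar\Omega\to\bar\Omega$ with $\Phi|_\Gamma=\mathrm{id}$ such that*

$$|S_1(s,\psi)(x)-S_2(s,\psi)(\Phi(x))|\le C\eta\,(|s|+|\psi|), \tag{2.4}$$

$$c|x-\xi|-C\eta\le|\Phi(x)-\Phi(\xi)|\le C(|x-\xi|+\eta) \tag{2.5}$$

*for all $x,\xi\in\bar\Omega$, $s\in\mathbb R$ and $\psi\in V$.*

*Proof.* On $\Gamma$ the left side of (2.4) vanishes. For $x\in\Omega$ take $\phi_x$ from (A) for the first medium, and let $\Phi(x)$ be a minimum point of $S_2(1,\phi_x)$. Let $\psi\in V_1$ and $|t|\le1$. From (A) and (2.2) we get

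$$m_1(\phi_x+t\psi)\ge tH_1\psi(x)+\min_{r\ge0}\big(M^{-1}r^2-C|t|r\big)\ge tH_1\psi(x)-Ct^2 .$$

Evaluation at $\Phi(x)$ gives

$$m_2(\phi_x+t\psi)\le m_2(\phi_x)+tH_2\psi(\Phi(x)).$$

Since $m_1(\phi_x)=0$, Lemma 2.1 yields

$$t\big(H_1\psi(x)-H_2\psi(\Phi(x))\big)\le C(\eta^2+t^2).$$

The choices $t=\pm\eta$ prove (2.4) for $s=0$. For $(s,\psi)=(1,\phi_x)$ the left side of (2.4) equals $|m_2(\phi_x)|\le C\eta^2$. The general case follows by linearity.

To obtain (2.5) from (2.2) and (2.4), it suffices to show that each medium satisfies

$$\sup_{\psi\in V_1}|H\psi(\xi)-H\psi(x)|\ge c|\xi-x| .$$

For nearby points this follows from (B) with $p=(\xi-x)/|\xi-x|$ and Taylor's formula. For the remaining pairs use $h=H(\phi_x-\phi_\xi)=z_x-z_\xi$, which satisfies $h(\xi)-h(x)\ge2M^{-1}|\xi-x|^2$. $\square$

## 3. THE STABILITY ESTIMATE

We keep the hypotheses of Theorem 2.2. The map $\Phi$ need not be continuous, so we first replace it by a diffeomorphism.

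### 3.1. Regularization

**Lemma 3.1.** *If $\eta$ is sufficiently small, there is a diffeomorphism $\Psi$ of $\bar\Omega$ with $\Psi|_\Gamma=\mathrm{id}$, $\det D\Psi>0$ and*

$$|\Psi|_{C^{1,\alpha}}+|\Psi^{-1}|_{C^{1,\alpha}}\le C,\qquad \sup_{\bar\Omega}|\Psi-\Phi|\le C\eta .$$

*Proof.* Apply (B) for the second medium with $p=e_1,\dots,e_d$ at the points of a sufficiently fine net. This gives $\psi_1,\dots,\psi_k\in V_M$, $k\le C$, such that the maps $h_i=(H_i\psi_1,\dots,H_i\psi_k)$ satisfy $|Dh_2(x)v|\ge|v|/2$ for all $x$ and $v$. Define

$$J(x)=Dh_2(\Phi(x))^\dagger\,Dh_1(x),$$

where $\dagger$ denotes the Moore–Penrose left inverse. Expand $h_1$ at $x$ and $h_2$ at $\Phi(x)$. By (2.4) and (2.5), $|J|\le C$ and

$$\begin{aligned}|\Phi(\xi)-\Phi(x)-J(x)(\xi-x)|&\le C(|\xi-x|^{1+\alpha}+\eta),\\ |J(\xi)-J(x)|&\le C(|\xi-x|+\eta)^\alpha .\end{aligned} \tag{3.1}$$

For $x,\xi\in\Gamma$ these estimates hold without $\eta$, because $\Phi=\mathrm{id}$ and $h_1=h_2$ on $\Gamma$.

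Put $r=\eta^{1/(1+\alpha)}$. Let $E$ be a maximal set with $\Gamma\subset E\subset\bar\Omega$ such that each point of $E\setminus\Gamma$ has distance at least $r$ from all other points of $E$. Then (3.1) holds on $E$ without $\eta$. These are the hypotheses of Whitney's extension theorem [23, Chap. VI, Th. 4]. It provides a map $\Psi$ with $|\Psi|_{C^{1,\alpha}(\mathbb R^d)}\le C$ such that $\Psi=\Phi$ and $D\Psi=J$ on $E$. Every point of $\bar\Omega$ is within distance $r$ of $E$, so (3.1) gives $|\Psi-\Phi|\le C\eta$.

Let $x\in\bar\Omega$ and $|v|=1$. Choose $\xi,\xi'\in\Omega_r(x)$ with $\xi-\xi'=rv/8$. By (2.5),

$$cr\le|\Psi(\xi)-\Psi(\xi')|+C\eta\le r|D\Psi(x)v|+Cr^{1+\alpha}.$$

Thus $|D\Psi(x)v|\ge c$ for small $\eta$, and $\det D\Psi$ has constant sign. As $\Psi|_\Gamma=\mathrm{id}$, the degree of $\Psi$ on $\Omega$ equals $1$ at points of $\Omega$ and $0$ outside $\bar\Omega$. Hence the sign is positive, each point of $\Omega$ has exactly one preimage, and points outside $\bar\Omega$ have none. Since $\Psi(\Omega)$ is open, it equals $\Omega$. The bound on $\Psi^{-1}$ follows from the inverse function theorem. $\square$

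### 3.2. Recovery of the coefficient

Write $(A,g)=(A_1,g_1)$ and $(\tilde A,\tilde g)=(\Psi^*A_2,\Psi^*g_2)$. The latter medium lies in $\mathcal M(C)$, and its solutions are $\tilde S(s,\psi)=S_2(s,\psi)\circ\Psi$. By (2.4) and Lemma 3.1,

$$|S(s,\psi)-\tilde S(s,\psi)|_{L^\infty}\le C\eta\,(|s|+|\psi|)\quad\text{for }s\in\mathbb R,\ \psi\in V. \tag{3.2}$$

We have thus reached an identification problem with distributed observations. Put $\rho=\eta^{\alpha/(2+\alpha)}=\epsilon^\gamma$.

**Lemma 3.2.** *For small $\eta$ we have*

$$|A/g-\tilde A/\tilde g|_{L^\infty}\le C\rho,\qquad |\tilde g/g-1|_{L^2}\le C\rho .$$

*Proof.* Let $r=\eta^{1/(2+\alpha)}$, so that $r^\alpha=\rho$. Given $x$ and $Q$, take $s,\psi'$ from (B) and put $w=\tilde S(s,\psi')$. By (3.2), $w$ differs from $\frac12Q(\xi-x)\cdot(\xi-x)$ by at most $Cr^{2+\alpha}$ on $\Omega_r(x)$. This set contains a ball of radius $r/8$. On the concentric ball of radius $r/16$ the interior gradient estimate gives $|\nabla w|\le Cr$. Let $\chi\ge0$ be a mollifier supported there, with $\int\chi=1$ and $|D^j\chi|_{L^1}\le Cr^{-j}$ for $j\le2$. Then

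$$s\int\tilde g\chi=-\int\tilde A\nabla w\cdot\nabla\chi=\int w\,\tilde A(x):D^2\chi+O(\rho)=\tilde A(x):Q+O(\rho).$$

The left side is $s\tilde g(x)+O(\rho)$, and $s=A(x):Q/g(x)$. Since $Q$ is arbitrary, the first estimate follows.

Put $\sigma=\tilde g/g$, so that $|\tilde A-\sigma A|\le C\rho$. Given $x$, use (B) to choose $h_j=H\psi_j$, $|\psi_j|\le C$, with $A(x)\nabla h_j(x)=e_j$. Let $\tilde h_j=\tilde S(0,\psi_j)$. Interpolation between (2.2) and (3.2) gives $|\nabla h_j-\nabla\tilde h_j|\le C\eta^{\alpha/(1+\alpha)}\le C\rho$.

Let $D=\Omega_\ell(x)$ with $\ell$ small, and let $\sigma_D$ be the mean of $\sigma$ over $D$. By Bogovskii's theorem for star-shaped domains [8, Lem. III.3.1], there is $v\in H_0^1(D)^d$ with

$$\operatorname{div}v=\sigma-\sigma_D,\qquad|\nabla v|_{L^2(D)}\le C|\sigma-\sigma_D|_{L^2(D)},$$

where $C$ is independent of $\ell$. The equations for $h_j$ and $\tilde h_j$ imply

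$$|\sigma-\sigma_D|^2_{L^2(D)}=\sum_j\int_D\Big[(\sigma-\sigma_D)(e_j-A\nabla h_j)+\sigma A\nabla h_j-\tilde A\nabla\tilde h_j\Big]\cdot\nabla v_j\,dx .$$

The right side is at most $C\ell^\alpha|\sigma-\sigma_D|^2_{L^2(D)}+C\rho|\sigma-\sigma_D|_{L^2(D)}$. For a fixed small $\ell$ we obtain $|\sigma-\sigma_D|_{L^2(D)}\le C\rho$.

Cover $\Omega$ by a fixed finite family of such sets. The means on overlapping sets differ by at most $C\rho$. Since $\Omega$ is connected, $|\sigma-\sigma_0|_{L^2}\le C\rho$ for one constant $\sigma_0$. Finally, Lemma 2.1 gives $\int\sigma g=\int g_2=\int g+O(\epsilon)$, whence $|\sigma_0-1|\le C\rho$. $\square$

We can now prove the stability theorem. Its scalar part uses a classical integral identity from the theory of almost conformal maps; compare [20].

**Theorem 3.3.** *Let two $(M,V)$-admissible media satisfy (2.3) with some $\epsilon\ge0$. Then (1.2) holds for a $C^{1,\alpha}$ diffeomorphism $\Psi$ of $\bar\Omega$ with $\Psi|_\Gamma=\mathrm{id}$. If $A_i=a_iI$, then (1.3) holds as well. The constants, and the $C^{1,\alpha}$ bounds for $\Psi$ and $\Psi^{-1}$, depend only on $\Omega$, $\alpha$ and $M$.*

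*Proof.* It suffices to treat small $\epsilon>0$. For larger $\epsilon$ we take $\Psi=\mathrm{id}$ and increase $C$, and the case $\epsilon=0$ follows by the Arzelà–Ascoli theorem. Estimate (1.2) is then a consequence of Lemma 3.2.

Let $A_i=a_iI$ and $F=D\Psi$. Then $\tilde A/\tilde g$ is a scalar multiple of $(F^TF)^{-1}$. By Lemma 3.2 the singular values of $F$, which lie in $[c,C]$, differ from one another by at most $C\rho$. The expression $(|F|^2/d)^{d/2}-\det F$ is a smooth nonnegative function of the singular values, and it vanishes when they coincide. It is therefore at most $C\rho^2$.

From $\Psi|_\Gamma=\mathrm{id}$ we get $\int_\Omega(F-I)\,dx=0$ and $\int_\Omega(\det F-1)\,dx=0$. Bernoulli's inequality now gives

$$\frac12\int_\Omega|F-I|^2dx=\frac12\int_\Omega(|F|^2-d)\,dx\le\int_\Omega\Big[\Big(\frac{|F|^2}{d}\Big)^{d/2}-1\Big]dx\le C\rho^2 .$$

Thus $|\Psi-\mathrm{id}|_{H^1}\le C\rho$. Since $a_2$ and $g_2$ are Hölder continuous, $|\Psi^*A_2-A_2|_{L^2}+|\Psi^*g_2-g_2|_{L^2}\le C\rho^\alpha$. Together with (1.2) this proves (1.3). $\square$

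## 4. CHOICE OF THE OBSTACLE AND THE LOAD

This section verifies (A) and (B). Fix $M_0\ge1$, and let $\mathcal A_k$ be the set of symmetric matrix functions on $\mathbb R^d$ with $A\ge M_0^{-1}I$ and $|A|_{C^{k,\alpha}}\le M_0$. The set $\mathcal A_1$ is compact under locally uniform convergence. By Schauder estimates, $H\phi\in C^2(\bar\Omega)$ depends continuously on $A\in\mathcal A_1$ for each smooth $\phi$. Let $\mathcal P_n$ be the space of restrictions to $\Gamma$ of polynomials of degree at most $n$.

### 4.1. Supporting solutions

We use the Lax–Malgrange form of Runge's theorem [16, 21]. Let $A$ be Lipschitz, let $B$ be a ball, and let $D\Subset B$ be a smooth domain with $B\setminus\bar D$ connected. Then each $H^1(D)$ solution of $Lv=0$ is an $L^2(D)$-limit of solutions in $B$. The next two lemmas are standard consequences; compare [10, 15].

**Lemma 4.1.** *Let $A\in\mathcal A_1$, let $D$ be a bounded smooth convex domain, and let $v\in C^{2,\alpha}(\bar D)$ solve $Lv=0$. There are solutions $h_j$ in a ball containing $\bar D\cup\bar\Omega$, and polynomials $\phi_j$, such that $h_j\to v$ in $C^2(\bar D)$ and $H\phi_j-h_j\to0$ in $C^2(\bar\Omega)$.*

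*Proof.* Enlarge $D$ by a dilation about an interior point, and solve the Dirichlet problem there with the dilated boundary values of $v$. By Schauder estimates and uniqueness, these solutions tend to $v$ in $C^2(\bar D)$ as the dilation tends to the identity. Runge's theorem and interior estimates then provide $h_j$. Finally, approximate $h_j$ by polynomials in $C^{2,\alpha/2}(\bar\Omega)$ and use the Schauder estimate in $\Omega$. $\square$

The value, gradient and Hessian at $x$ of a solution of $Lh=0$ form a triple in the hyperplane

$$\mathcal J(A,x)=\{(t,p,Q)\mid A(x):Q+\operatorname{div}A(x)\cdot p=0\}.$$

We call this triple the jet of $h$ at $x$. Note that $t$ and $p$ can be arbitrary.

**Lemma 4.2.** *There are $n_0$ and $C$ such that, for all $A\in\mathcal A_1$ and $x\in\bar\Omega$, every $\iota\in\mathcal J(A,x)$ is the jet at $x$ of some $H\phi$ with $\phi\in\mathcal P_{n_0}$ and $|\phi|\le C|\iota|$.*

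*Proof.* Fix $(A,x)$. The polynomials $q$ of degree at most two with $A(x):D^2q=0$ form a space of the same dimension as $\mathcal J(A,x)$. Solve $\operatorname{div}(A(x+r\,\cdot)\nabla v_r)=0$ in the unit ball with boundary values $q$. Then $v_r\to q$ in $C^2$ as $r\to0$. So for small $r$ the linear map from $q$ to the jet of $v_r$ at $0$ is injective, and the jets of local solutions fill $\mathcal J(A,x)$.

By Lemma 4.1 the jets of $H\phi$, with $\phi$ a polynomial, form a dense subspace of $\mathcal J(A,x)$, hence the whole space. Thus the jet map $\mathcal P_n\to\mathcal J(A,x)$ is onto for some $n$. This property is open in $(A,x)$, so compactness gives a common $n_0$. The jet map then has constant rank, and its Moore–Penrose inverse is continuous and bounded. $\square$

Let $T_x\omega$ be the first order Taylor polynomial of $\omega\in C^2(\bar\Omega)$ at $x$. Then

$$|\omega-T_x\omega|\le C|\omega|_{C^2}\,|\cdot-x|^2\quad\text{on }\bar\Omega. \tag{4.1}$$

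Let $0<\kappa\le1$ and $n\ge n_0$. We say that $\omega$ is *supported at $x$*, with constants $(\kappa,n)$, if there is $\phi\in\mathcal P_n$ with $|\phi|\le1/\kappa$ and

$$T_x(\omega-H\phi)=0,\qquad \omega-H\phi\ge\kappa\,|\cdot-x|^2\quad\text{on }\bar\Omega .$$

This notion depends on $A$. It has three stability properties.

(S1) *Every $\tilde\omega$ with $|\tilde\omega-\omega|_{C^2}\le c\kappa$ is supported at $x$ with constants $(\kappa/2,n)$.* To see this, correct the value and gradient of $H\phi$ at $x$ by Lemma 4.2, and apply (4.1).

(S2) *The function $\omega$ remains supported, with constants $(\kappa/4,n)$, for all $(\hat A,\hat x)$ near $(A,x)$.* Indeed, $u=\omega-H\phi$ satisfies $D^2u(x)\ge2\kappa I$. Hence $u-T_{\hat x}u\ge\frac\kappa2|\cdot-\hat x|^2$ for $\hat x$ near $x$. This follows from Taylor's formula in a fixed ball about $x$, and from continuity outside that ball. Thus $\hat H\phi+u-T_{\hat x}u$ is supported at $\hat x$ for $\hat A$. This function tends to $\omega$ in $C^2$, and (S1) applies.

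(S3) *If $\Theta$ is smooth and convex with $\Theta'>0$ on the range of $\omega$, then $\Theta\circ\omega$ is supported at $x$.* One uses the solution $\Theta(\omega(x))+\Theta'(\omega(x))(H\phi-\omega(x))$. The new constants depend only on the old ones, on $\Theta$, and on a compact interval containing $\omega(x)$ on which $\Theta'>0$.

The following lemma is the key to a choice of obstacle that is independent of $A$.

**Lemma 4.3.** *There is $\beta_0$ such that, for each $\beta\ge\beta_0$, the function $\theta(\xi)=e^{\beta\xi_1}$ is supported at every $x\in\bar\Omega$ for every $A\in\mathcal A_1$, with constants independent of $A$ and $x$.*

*Proof.* First fix $(A,x)$, allow constants to depend on it, and write $s=\xi_1-x_1$. Choose a bounded smooth convex domain $D\subset\{s<0\}$ whose closure contains the half ball $\{s\le0,\ |\xi-x|\le\operatorname{diam}\Omega\}$. Solve

$$Lv=0\ \text{ in }D,\qquad v=-|\xi-x|^2\ \text{ on }\partial D .$$

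Then $v<0$ on $\bar D\setminus\{x\}$. By Hopf's lemma we may multiply $v$ by a positive number so that $\nabla v(x)=e_1$. Since $\partial D$ is flat near $x$, the Hessian $D^2v(x)$ is negative definite on $e_1^\perp$. Taylor's formula and Young's inequality give

$$v\le s+Cs^2-c|\xi-x|^2\quad\text{near }x. \tag{4.2}$$

Consequently $v\le-c|\xi-x|^2$ on all of $\bar D$.

Take $h_j,\phi_j$ from Lemma 4.1. By Lemma 4.2 we may change $\phi_j$ by terms tending to zero so that $T_xH\phi_j=T_xv=s$. Apply (4.1) to $H\phi_j-h_j$ on $\bar\Omega$, and its analogue to $h_j-v$ on $\bar D$. This shows that $|H\phi_j-v|\le o(1)|\xi-x|^2$ on $\bar D\cap\bar\Omega$. Also $D^2H\phi_j(x)\to D^2v(x)$. For large $j$ the function $h=H\phi_j$ is therefore negative on $(\bar\Omega\cap\{s\le0\})\setminus\{x\}$, and it satisfies an inequality of the form (4.2) near $x$ in $\bar\Omega$.

The functions $E_\beta=(e^{\beta s}-1)/\beta$ increase with $\beta$, and $E_{4C}\ge s+Cs^2$ for small $|s|$. Hence $E_\beta-h\ge c|\xi-x|^2$ in a fixed open neighbourhood $U$ of $x$, for all $\beta\ge4C$. As $\beta\to\infty$, $E_\beta$ tends to $0$ where $s\le0$ and to $+\infty$ where $s>0$. So the increasing open sets $\{E_\beta>h\}$ cover the compact set $\bar\Omega\setminus U$. It follows that $E_\beta$, and with it $e^{\beta\xi_1}$, is supported at $x$ for some $\beta=\beta(A,x)$.

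By (S2) and compactness, finitely many exponents $\beta_i$ serve for all $(A,x)$, with uniform constants. For $\beta\ge\beta_0=\max_i\beta_i$ apply (S3) with $\Theta(t)=t^{\beta/\beta_i}$. $\square$

### 4.2. Global stability

We shall need the classical Carleman estimate; see [12, Chap. VIII] and [6, Chap. 2]. Let $B\supset\bar\Omega$ be a ball. If $\beta$ is large and $\theta=e^{\beta x_1}$, then for all large $\tau$

$$\tau^{3/2}|e^{\tau\theta}v|_{L^2(B)}\le C|e^{\tau\theta}Lv|_{L^2(B)}\quad\text{for }v\in C_c^\infty(B). \tag{4.3}$$

The constants and thresholds depend on $A$ only through its ellipticity and Lipschitz bounds.

The main result of the paper is the following.

**Theorem 4.4.** *Given $\Omega$, $\alpha$ and $M_0$, let $\beta$ and then $\tau$ be sufficiently large, and put $\theta=e^{\beta x_1}$. There are $M$ and $n$ such that all of the following media are $(M,\mathcal P_n)$-admissible:*

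(a) *$A\in\mathcal A_1$ and $g=\tau\operatorname{div}(A\nabla\theta)-f$, where $|f|_{C^{0,\alpha}}\le M_0$;*

(b) *$A\in\mathcal A_{d+4}$ and $g=e^{\tau\theta}$.*

*In particular, there are $R$ and $C$ such that any two of these media satisfy (1.2), and in the scalar case (1.3), with*

$$\epsilon=\sup\{|N_1(\phi)-N_2(\phi)|\mid\phi\in\mathcal P_n,\ \phi\ge0,\ |\phi|\le R\}.$$

In case (a), the function $y-\tau\theta$ solves the obstacle problem for $-L$ with force $f$ and with the fixed obstacle $-\tau\theta$. Its total flux differs from $N(\phi)$ by a constant. Since $N(0)=0$, the input $\phi=0$ measures that constant. For $f=0$, removing the obstacle leaves exactly the equation of Calderón's problem.

*Proof.* In each case we construct a solution of $L\omega=g$ which is supported at all points. For fixed $\tau$, the constants of support and the $C^{2,\alpha}$-norm of $\omega$ will be bounded independently of the medium.

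(a) Let $Lw=-f$ and $w|_\Gamma=0$. Then $|w|_{C^{2,\alpha}}\le C$. For large $\tau$, Lemma 4.3 and (S1) apply to $\theta+w/\tau$. We take $\omega=\tau\theta+w$.

(b) Put $\mu=A\nabla\theta\cdot\nabla\theta>0$ and $Zb=2A\nabla\theta\cdot\nabla b+bL\theta$. Then

$$e^{-\tau\theta}L(e^{\tau\theta}b)=\tau^2\mu b+\tau Zb+Lb .$$

Define $b_{-1}=0$, $b_0=1/\mu$ and $b_j=-(Zb_{j-1}+Lb_{j-2})/\mu$ for $1\le j\le d+1$. Each $b_j$ is bounded in $C^{d+4-j}(\bar B)$. The sum $b^*=\sum_{j=0}^{d+1}\tau^{-j}b_j$ satisfies

$$L(e^{\tau\theta}b^*)=e^{\tau\theta}(\tau^2+e),\qquad|e|_{C^1(\bar B)}\le C\tau^{-d}.$$

By (4.3), the Hahn–Banach theorem applies to the functional $Lv\mapsto-\int_Be^{\tau\theta}e\,v\,dx$. It gives a solution of $Lw=-e^{\tau\theta}e$ in $B$ with $|e^{-\tau\theta}w|_{L^2(B)}\le C\tau^{-d-3/2}$.

On balls of radius $1/\tau$ the weight $e^{\tau\theta}$ is comparable to a constant. Interior regularity and rescaled Schauder estimates on these balls yield

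$$|e^{-\tau\theta}w|_{C^2(\bar\Omega)}\le C\tau^2\big(\tau^{d/2}\tau^{-d-3/2}+\tau^{-2}\tau^{-d}\big)\le C\tau^{(1-d)/2}.$$

Hence $b=b^*+e^{-\tau\theta}w$ tends to $1/\mu$ in $C^2(\bar\Omega)$ as $\tau\to\infty$, uniformly in $A$. The function

$$\omega=\tau^{-2}e^{\tau\theta}b=\tau^{-2}\exp\big(\tau(\theta+\tau^{-1}\log b)\big)$$

solves $L\omega=g$. For a fixed large $\tau$ it is supported everywhere, by Lemma 4.3, (S1) and (S3). Interior estimates in $B$ bound it in $C^{2,\alpha}(\bar\Omega)$.

In both cases the traces of the functions $\omega$ form a relatively compact subset of $C^{2,\alpha/2}(\Gamma)$. So there is a finite set of polynomials such that each $\omega$ is within the distance required in (S1) of $S(1,\phi_0)$, for some $\phi_0$ in this set. Subtracting a supporting solution from $S(1,\phi_0)$ gives the function $z_x$ of (A), with uniform $M$ and $n$. Since $\nabla z_x(x)=0$, we also have $g(x)=A(x):D^2z_x(x)\ge c$. Thus the medium lies in $\mathcal M(M)$ for $M$ large.

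The first part of (B) is contained in Lemma 4.2. For the second, the jet of $S(s,0)$ at $x$ differs from $(0,0,Q)$ by an element of $\mathcal J(A,x)$. Subtract the solution provided by Lemma 4.2 and use the $C^{2,\alpha}$ estimate. The last assertion now follows from Theorem 3.3. $\square$

### 4.3. Rough coefficients

Near layered media no special load is needed, and Hölder continuity of the coefficient suffices. The proof uses the gain of regularity in harmonic coordinates; compare [7].

**Theorem 4.5.** *Let $a_0,g_0\in C^{0,\alpha}(\mathbb R)$ be bounded between positive constants. There are $\delta>0$ and $M$ such that every medium with*

$$|A-a_0(x_d)I|_{C^{0,\alpha}(\bar\Omega)}+|g-g_0(x_d)|_{C^{0,\alpha}(\bar\Omega)}\le\delta$$

*is $(M,C^{1,\alpha}(\Gamma))$-admissible. Hence Theorem 3.3 applies to any two such media.*

*Proof.* Extend both differences to $\mathbb R^d$ with norm at most $C\delta$. The components of the bi-Lipschitz map

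$$X_0(x)=\Big(x_1,\dots,x_{d-1},\int_0^{x_d}\frac{dt}{a_0(t)}\Big)$$

solve the homogeneous layered equation. Choose open balls $B,B'$ with $X_0(\bar\Omega)\subset B'\Subset X_0(B)$. Let $LX=0$ in $B$ and $X=X_0$ on $\partial B$. Then $|X-X_0|_{C^{1,\alpha}(\bar B)}\le C\delta$. For small $\delta$, $X$ is a diffeomorphism onto its image and $X(\bar\Omega)\subset B'\Subset X(B)$.

Since $LX=0$, the product rule gives, for $W\in C^2(B')$,

$$L(W\circ X)=g\,(G:D^2W)\circ X,\qquad G=(g^{-1}DX\,A\,DX^T)\circ X^{-1}.$$

The matrices $G$ are bounded in $C^{0,\alpha}(\bar B')$. As $\delta\to0$ they converge uniformly to a positive diagonal matrix $G_0$ which depends only on the last variable.

Let $\mathcal W\subset C^{2,\alpha}(\bar B')$ consist of the functions $W(\xi)=q(\xi)+\zeta(\xi_d)$ for which $G_0:D^2W$ is a constant $s$. Here $q$ is a quadratic form without a term in $\xi_d^2$, and $\zeta(0)=\zeta'(0)=0$. One may choose $q$ and $s$ freely, and they determine $\zeta$. Therefore $W\mapsto D^2W(\xi)$ is an isomorphism of $\mathcal W$ onto the symmetric matrices, with inverse bounded uniformly in $\xi$. Moreover, $s=1$ and $q=c(\xi_1^2+\dots+\xi_{d-1}^2)$ with small $c$ give an element $W_1$ with uniformly positive Hessian.

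For $W\in\mathcal W$ solve $G:D^2\hat W=s$ in $B'$ with $\hat W=W$ on $\partial B'$. These solutions are bounded in $C^{2,\alpha}$. By the maximum principle and interpolation they tend to $W$ in $C^2$ as $\delta\to0$. Hence both properties of $\mathcal W$ persist for small $\delta$.

Given $x\in\bar\Omega$, the function $w=(\hat W-T_{X(x)}\hat W)\circ X$ solves $Lw=sg$ and is bounded in $C^{1,\alpha}$. The choice $W=W_1$ gives (A). Choosing $W$ so that $DX(x)^TD^2\hat W(X(x))DX(x)=Q$ gives the second part of (B), by Taylor's formula. Linear combinations of the components of $X$ give the first part. $\square$

Theorem 4.5 covers a constant load with nearly constant coefficients. It also covers the lubrication model for films that are $C^{1,\alpha}$-close to a profile $u_0(x_2)>0$ with $u_0'>0$ on $\bar\Omega$.

## 5. A POSITIVE LOAD WITHOUT HÖLDER STABILITY

We now show that Theorem 3.3 does not extend to all positive loads. The load constructed below forces every free boundary crossing a certain annulus to be nearly circular. Fast angular oscillations of the coefficient in that annulus are then almost invisible.

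### 5.1. The free boundary on a long cylinder

Let $\Omega$ be the unit disc. For a large number $T$ write $x=e^{-T-t}(\cos\vartheta,\sin\vartheta)$, and let $g$ be smooth, positive and radial with $g=|x|^{-2}$ for $|t|\le T$. For $A=aI$, conformal invariance turns (1.1) on $\{|t|<T\}$ into the same inequality on a flat cylinder with load $1$. Derivatives on the cylinder refer to $(t,\vartheta)$.

Fix $0\ne\chi\in C_c^\infty(2,3)$ with $|\chi|\le1$, put $X=C^{2,\alpha}(S^1)$, and consider

$$a=1+\chi(t)b(\vartheta),\qquad|b|_X\le\tfrac12 .$$

By (2.1) and Harnack's inequality, $\sup y\le C(\inf y+1)$ on each band $t_1\le t\le t_2$ contained in $\{|t|\le T-1\}$. The constant depends only on $t_2-t_1$. We may therefore fix $c_*>1$, independent of $T\ge10$, $b$ and $\phi$, with the following property. If $\max y(0,\cdot)\ge c_*$, then $y>0$ for $-1\le t\le6$. Moreover, for any coefficient $a'$ of the above form, the solution of $\operatorname{div}(a'\nabla y')=1$ in $0<t<5$ with the traces of $y$ is positive. From now on $T\ge10+\sqrt{2c_*}$.

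For positive $\zeta\in X$, solve the variational inequality in the small disc $\{t>0\}$ with boundary values $\zeta$. Denote $\partial_ty(0,\cdot)$ by $\mathcal F(\zeta,b)$. The next lemma is a version of Schaeffer's stability theorem [22], proved by a hodograph-type change of variables in the spirit of [14].

**Lemma 5.1.** *There is $\delta>0$, independent of $T$, such that $\mathcal F$ is a $C^\infty$ map into $C(S^1)$ on the $\delta$-neighbourhood $\mathcal O$ of $[1,c_*]\times\{0\}$ in $X\times X$. For $(\zeta,b)\in\mathcal O$ and $\ell=(2\max\zeta)^{1/2}$, the solution is positive for $t\le\ell-\frac14$ and vanishes for $t\ge\ell+\frac14$.*

*Proof.* By compactness it suffices to work near one point $(\ell^2/2,0)$ of the segment. On $Z=[0,\ell]\times S^1$ we seek $y$ in the form

$$y(s+\omega(s,\vartheta),\vartheta)=\zeta(\vartheta)(1-s/\ell)^2,\qquad\omega=\frac{w}{\ell-s}, \tag{5.1}$$

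where $w\in C^{2,\alpha}(Z)$ is small and vanishes on $\partial Z$. The linear maps from $w$ to $\omega$, $\nabla\omega$ and $(\ell-s)D^2\omega$ are bounded into $C^{0,\alpha}(Z)$.

In the chain rule for $D^2y$, each second derivative of $\omega$ is multiplied by a first derivative of the right side of (5.1). The latter contains the factor $\ell-s$. Hence $\operatorname{div}(a\nabla y)-1$, expressed in $(s,\vartheta)$, is a smooth function of

$$s,\ \omega,\ \nabla\omega,\ (\ell-s)D^2\omega,\ \zeta,\ \zeta',\ \zeta'',\ b,\ b' .$$

It thus defines a $C^\infty$ map of $(w,\zeta,b)$ into $C^{0,\alpha}(Z)$. At $(0,\ell^2/2,0)$ this map vanishes. Its derivative in $w$ there is $\Delta w$, because the first variation of $y$ is $(\ell-s)\omega=w$. This derivative is an isomorphism, so the implicit function theorem provides a smooth solution $w(\zeta,b)$.

Extend $y$ by zero. It is nonnegative, belongs to $C^{1,1}$ and satisfies (2.1), so it solves the variational inequality. The assertions follow from (5.1) and the formula $\mathcal F=-2\zeta/(\ell(1+\partial_s\omega(0,\cdot)))$. $\square$

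**Lemma 5.2.** *Let $T$ be sufficiently large and $|b|_X$ sufficiently small. Let $\phi\ge0$ be any input on $\Gamma$ for which $\zeta=y(0,\cdot)$ satisfies $1\le\max\zeta\le c_*$. Then*

$$|\zeta-\max\zeta|_X\le\delta/4,\qquad|\zeta|_{C^j}\le C_j\quad\text{for all }j .$$

*Proof.* Consider a sequence of such solutions with $T\to\infty$ and $b\to0$. By Harnack's inequality and interior estimates, a subsequence converges locally in $C^1$ on $\mathbb R\times S^1$. The limit satisfies $y\ge0$, $0\le\Delta y\le1$, and $\Delta y=1$ in $\{y>0\}$. Comparison with the solution of Lemma 5.1 for $\zeta=c_*$ shows that $y=0$ for large $t$.

The angular mean $\bar y$ is convex and not identically zero, and $\bar y''\le1$. So it tends to infinity, at most quadratically, as $t\to-\infty$. By Harnack's inequality the same holds for $y$, uniformly in $\vartheta$. For sufficiently negative $t$ the function $y-\bar y$ is therefore harmonic, with mean zero and polynomial growth. Its Fourier series shows that it tends to zero.

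Let $y'$ be any rotation of $y$. Then $y-y'$ is subharmonic where it is positive, and it tends to zero at both ends. Hence $y\le y'$. It follows that $y$ is independent of $\vartheta$, and thus $y=\frac12\max\{\ell-t,0\}^2$ with $\ell\ge\sqrt2$.

Consequently, for large $T$ and small $b$, all the solutions in question are positive and uniformly bounded on $\{|t|\le1\}$, and they are close there to functions of this form. They satisfy $\Delta y=1$ on that band, so interior estimates give both assertions. $\square$

### 5.2. Failure of Hölder estimates

**Theorem 5.3.** *There is a smooth positive radial load $g$ on the closed unit disc with the following property. For each integer $l\ge3$ there are smooth scalar coefficients $a_k^\pm$, equal to $1$ near $\Gamma$, such that for all large $k$*

$$|a_k^\pm-1|_{C^l}\le C/k,\qquad|a_k^+-a_k^-|_{L^2}\ge ck^{-l-1},$$

*while the corresponding solutions satisfy*

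$$|\partial_\nu y_k^+(\phi)-\partial_\nu y_k^-(\phi)|_{L^\infty(\Gamma)}\le C_jk^{-j}(1+|\phi|_{L^\infty}) \tag{5.2}$$

*for every $j$ and every nonnegative $\phi\in C^{1,\alpha}(\Gamma)$.*

*Proof.* Fix $T$ according to Lemma 5.2. Put $b_k=k^{-l-1}\cos k\vartheta$ and $a_k^\pm=1\pm\chi b_k$. Only (5.2) needs proof. Let $y=y_k^+(\phi)$ and $\zeta=y(0,\cdot)$. We distinguish three cases.

If $\max\zeta\le1$, comparison and Lemma 5.1 give $y=0$ for $t\ge2$. Then $y$ solves both variational inequalities, and the left side of (5.2) vanishes.

Next let $1\le\max\zeta\le c_*$. For $p\in\mathbb Z$, rotation invariance gives

$$P(\sigma):=\int_{S^1}\mathcal F(\zeta,b_k(\cdot+\sigma))e^{-ip\vartheta}d\vartheta=e^{ip\sigma}\int_{S^1}\mathcal F(\zeta(\cdot-\sigma),b_k)e^{-ip\vartheta}d\vartheta .$$

By Lemma 5.2 the arguments of $\mathcal F$ stay in a fixed compact subset of $\mathcal O$. Each derivative of $\mathcal F$ is bounded there, so the second expression gives $|P^{(j)}|\le C_j(1+|p|)^j$. The first expression shows that $P$ has period $2\pi/k$. Each derivative of $P$ has mean zero over a period, and repeated integration yields

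$$|P(\pi/k)-P(0)|\le C_j\Big(\frac{1+|p|}{k}\Big)^j .$$

This bounds the Fourier coefficients of $\mathcal F(\zeta,-b_k)-\mathcal F(\zeta,b_k)$, and we use it for $|p|\le\sqrt k$. Both fluxes are also bounded in every $C^j$, since both solutions satisfy $\Delta y=1$ in $0<t<1$ with boundary values $\zeta$. This controls the coefficients with $|p|>\sqrt k$. Altogether

$$|\mathcal F(\zeta,-b_k)-\mathcal F(\zeta,b_k)|_{L^2}\le C_jk^{-j}\quad\text{for all }j. \tag{5.3}$$

Define $y'$ by replacing $y$ in $\{t>0\}$ with the solution for $a_k^-$ that has the same trace.

Finally let $\max\zeta\ge c_*$. Define $y'$ by replacing $y$ in $0<t<5$ with the solution of $\operatorname{div}(a_k^-\nabla y')=1$ that has the same traces. By the choice of $c_*$, this solution is positive. The fluxes of this Dirichlet problem at $t=0$ and $t=5$ are smooth in $b$, jointly linear in the traces and the right side, and equivariant under rotations. After division by $1+|\phi|_{L^\infty}$, the traces and fluxes are bounded in every $C^j$. The preceding argument therefore gives (5.3) for these fluxes, with the additional factor $1+|\phi|_{L^\infty}$.

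In the last two cases, $y'\in K_\phi$ solves the variational inequality for $a_k^-$ with an additional source, namely the jump of the flux across one or two circles. Test this inequality with $y_k^-$, test the inequality for $y_k^-$ with $y'$, and add. The trace theorem gives

$$|y'-y_k^-|_{H^1}\le C_jk^{-j}(1+|\phi|_{L^\infty}).$$

Near $\Gamma$ we have $y'=y_k^+$. The difference $y_k^+-y_k^-$ vanishes on $\Gamma$ and has bounded Laplacian near $\Gamma$. Its $C^{1,\alpha}$-norm on a fixed collar is thus at most $C(1+|\phi|_{L^\infty})$. Since $j$ is arbitrary, interpolation proves (5.2). $\square$

## 6. REALIZATION WITH FINITELY MANY MEASUREMENTS

We return to the setting of Theorem 4.4, where $V=\mathcal P_n$ is finite dimensional. For $0<h\le1$ choose inputs $\phi_1,\dots,\phi_J\in V_R^+$ such that every element of $V_R^+$ is within distance $h$ of one of them. One can take $J\le Ch^{-\dim V}$. These inputs do not depend on the unknown medium.

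**Corollary 6.1.** *Consider two media from Theorem 4.4.*

(a) *Let $0<\epsilon\le1$ and $h=\epsilon^{(1+\alpha)/\alpha}$. If $|N_1(\phi_j)-N_2(\phi_j)|\le\epsilon$ for all $j$, then (1.2) holds, and so does (1.3) in the scalar case.*

(b) *Let $\int_\Omega g_1\,dx=\int_\Omega g_2\,dx$. Suppose that for each $j$ the two coincidence sets $\{x\in\bar\Omega\mid y_i(\phi_j)(x)=0\}$ are either both empty or both nonempty. Then the same estimates hold with $\epsilon=h^d$.*

*Proof.* (a) If $\phi,\phi'\in V_R^+$ and $|\phi-\phi'|\le h$, comparison gives $|y(\phi)-y(\phi')|_{L^\infty}\le h$. Interpolation with (2.2) yields $|N(\phi)-N(\phi')|\le Ch^{\alpha/(1+\alpha)}$. Hence (2.3) holds with $C\epsilon$ in place of $\epsilon$.

(b) The coincidence set is empty exactly when $m(\phi)>0$. Given $\phi\in V_{M+1}$, choose $\phi_j$ within distance $h$ of $\phi-m_2(\phi)+2h\in V_R^+$. Then $m_2(\phi_j)>0$, so $m_1(\phi_j)>0$, and therefore $m_1(\phi)>m_2(\phi)-3h$. By symmetry $|m_1-m_2|\le3h$ on $V_{M+1}$. This is the conclusion of Lemma 2.1 for $\epsilon=h^d$, and the proof of Theorem 3.3 uses the data only through that lemma. $\square$

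Thus any fitting procedure that returns a medium in the a priori class, and reproduces these $J$ fluxes to the noise level, converges at an algebraic rate. The number of experiments is polynomial in the reciprocal of the desired accuracy. For the known load of Theorem 4.4(b), it suffices to record in each experiment whether contact occurs.
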